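# Approximate Resets to Typical Histories Have Optimal Exponent (S−2)/2 in POMDPs with S hidden states

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Yadav (2026a) reduce the cost of world-model extraction in POMDPs by accepting any episode whose belief lies within total variation $\epsilon$ of a target belief. We determine how cheap such approximate resets can be when the acceptance rule may use the model. Only the *average* accepted belief needs to be accurate. In every $S$-state POMDP and at every history length, $C^S\epsilon^{-(S-2)/2}$ episodes per trial then suffice for 99% of sampled histories, whereas neighborhood acceptance has worst-case exponent $S-1$. For $S\ge3$ and small $\epsilon$, this is optimal up to the absolute constant $C$. Every smaller exponent fails on an open set of POMDPs with sufficiently many observations, even for adaptive reset procedures charged per step. Finally, under uniformly random actions, almost every POMDP with at least two observations falls into one of two phases. Either typical beliefs can be restored *exactly* at a cost independent of history length, or restoring the belief of any sufficiently long history costs a power of $1/\epsilon$.

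## 1. Introduction

Richens et al. (2025) recover the transition probabilities of an MDP from an agent's choices between goals involving repeated trials. Under partial observability, repeating a trial means recreating the distribution of a state that nobody sees.

Goyal and Yadav (2026a) do this with episodic resets. Waiting for a target history to recur takes exponentially many episodes, so they accept every history whose belief is $\epsilon$-close to the target. This adds $\epsilon$ to the extraction error. Their experiments show large savings, but they do not bound the number of episodes in terms of $\epsilon$.

In this work we find the optimal tradeoff. The next observation depends linearly on the belief, so an accepted episode that errs in one direction can cancel one that errs in the other. The cost of a reset is therefore governed by the convex hull of the reachable beliefs. Beliefs deep inside the hull are cheap to restore. Our main construction is a family of POMDPs, stable under perturbation, whose beliefs accumulate on the curved boundary of their own convex hull.

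## 2. Our Contributions

**(i) The optimal reset cost.** For typical histories, the worst-case cost is $\epsilon^{-(S-2)/2}$, up to a factor exponential in $S$. If only one outcome probability must be reproduced, the reset error can be made zero at constant cost for typical histories (Theorem 4.1).

**(ii) Robustly hard environments.** With enough observations, fixed POMDPs come arbitrarily close to this exponent at all small scales. They form an open set, and adaptivity does not help (Theorem 4.2). Two observations already force exponent $(S-5)/2$ on acceptance rules (Theorem 4.3).

**(iii) A dichotomy.** For generic POMDPs under random actions, exact resets either have bounded typical cost or exponential cost (Theorem 4.4). Even in the first case, neighborhood acceptance can need almost $\epsilon^{-(S-1)}$ episodes (Theorem 4.5).

## 3. Setup and Definitions

### 3.1. Environment and Belief States

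A POMDP has $S\ge2$ hidden states, finite action and observation sets $\mathcal A,\mathcal O$, transition matrices $T^a$, and an initial belief $b_0$. The diagonal matrix $D^{a,o}$ lists the emission probabilities of $o$. Beliefs are row vectors in the simplex $\Delta$, with update and predictive kernel
$$\tau(b,a,o)=\frac{bT^aD^{a,o}}{bT^aD^{a,o}\mathbf 1},\qquad K(h,a)(o)=b(h)T^aD^{a,o}\mathbf 1 .$$
Here $b(h)$ is the belief after history $h$. We omit $a$ when there is one action.

A **prelude** is a policy run for $L\ge1$ steps from $b_0$. Its random history is $H$, and $\rho(h)=\Pr(H=h)$. A **target** is a history with $\rho(h)>0$. Replaying a fixed action sequence is one example of a prelude.

### 3.2. Acceptance Rules and Reset Cost

An **acceptance rule** $\chi$ accepts an episode with probability $\chi(H)$ and otherwise restarts. It uses $1/\mathbb E\chi(H)$ episodes on average and leaves the hidden state with law
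$$b_\chi=\frac{\mathbb E[\chi(H)\,b(H)]}{\mathbb E\chi(H)}.$$

**Definition 3.1 (Reset cost).**
$$\mathrm{cost}_\epsilon(h)=\inf\{1/\mathbb E\chi(H):\ \mathrm{TV}(b_\chi,b(h))\le\epsilon\}.$$

The neighborhood rule of Goyal and Yadav costs
$$\mathrm{ball}_\epsilon(h)=1/\Pr\big(\mathrm{TV}(b(H),b(h))\le\epsilon\big).$$
Thus $\mathrm{cost}_\epsilon(h)\le\mathrm{ball}_\epsilon(h)\le1/\rho(h)$.

Definition 3.1 asks less than their Assumption 3.1, which constrains each accepted episode, but it suffices for extraction. Accepted trials are independent and show any chosen observation $o^\star$ with probability within $\epsilon$ of $K(h,a)(o^\star)$. The proof of their Theorem 4.1 uses nothing else about the reset. Its error bound therefore carries over to agents that are $\delta$-optimal on the switch goals built from these trials.

Their verifier needs the true beliefs. Our rules also use the distribution of $b(H)$. In both cases the cost counts episodes and ignores computation.

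### 3.3. Adaptive Reset Procedures

For lower bounds we also allow a **reset procedure**, which knows the model and may act, restart and stop adaptively, using episodes of any length. It has accuracy $\epsilon$ for $h$ if the law of the hidden state at stopping is within $\epsilon$ of $b(h)$ in total variation. Its cost is its expected number of steps.

## 4. Main Results and Discussion

All proofs are in the appendix.

**Theorem 4.1 (Optimal cost of approximate resets).** *There is an absolute constant $C$ such that the following hold.*

1. *For every $S$-state POMDP, every prelude, $0<\epsilon\le1$ and $t\ge1$,*
$$\Pr\big(\mathrm{cost}_\epsilon(H)>t\big)\le C^S\epsilon^{-(S-2)/2}/t .$$
2. *In the same setting, fix $a$ and $o^\star$. Outside a set of targets of probability at most $2/t$, some rule of cost $t$ reproduces $K(h,a)(o^\star)$ exactly.*
3. *For $S\ge3$ and $0<\epsilon<1/600$, there is a one-action $S$-state POMDP, depending on $\epsilon$, in which every rule or procedure of accuracy $\epsilon$, for any target, costs at least $\frac12(600\epsilon)^{-(S-2)/2}$.*

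By part 2, the reset-error term in the extraction bound is avoidable for typical histories, provided the rule may depend on $(a,o^\star)$. The next theorem shows that it is unavoidable when one reset must serve all outcomes, even in a fixed environment.

**Theorem 4.2 (Robustly hard POMDPs).** *For each $S\ge3$ there is a constant $B$ with the following property. For every integer $N\ge3$ there is a nonempty open set of POMDPs with $S$ states, one action and $N^{S-2}$ observations in which, for every target of length $L$ and every $1\le j\le L$, any rule or procedure of accuracy*
$$\epsilon\le(BN^2)^{-j}\qquad\text{costs at least}\qquad (N^{S-2}/B)^j .$$

*In particular, fix $\gamma>0$ and take $N$ large enough. In each of these POMDPs, the cost is at least $\epsilon^{-(S-2)/2+\gamma}$ for all sufficiently small $\epsilon>0$ and all $L\ge\ln(1/\epsilon)$. This last bound holds even if only the next-observation law must be reproduced to total variation $\epsilon$.*

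A small observation alphabet lowers the worst-case exponent by at most $3/2$.

**Theorem 4.3 (Two observations).** *For $S\ge7$ there are an irreducible POMDP with $S$ states, one action and two observations, and a constant $c>0$, such that $\mathrm{cost}_\epsilon(h)\ge c\,\epsilon^{-(S-5)/2}$ for all $0<\epsilon\le1/2$ and all targets of length $L\ge S\log_2(1/\epsilon)$.*

Unlike Theorem 4.2, this example concerns hidden-state accuracy only, since its observations are fair coins.

### 4.1. Strategy of the proof

The beliefs obtainable at cost $t$ form a convex set. A half-space missing this set has probability less than $1/t$, since otherwise we could accept that half-space. A convex set in dimension $S-1$ is $\epsilon$-approximated by a polytope with about $\epsilon^{-(S-2)/2}$ facets. A union bound over the facets gives the upper bound.

For the lower bounds we find a linear function that vanishes at the target and is positive at every commonly reached belief. This prevents cancellation. In Theorem 4.2, the latest observation selects one of $N^{S-2}$ points on a convex surface. The transition shrinks earlier information by about $1/N$ along the surface and $1/N^2$ across it. These ratios preserve the curvature at every scale.

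### 4.2. When Exact Resets Are Cheap

Call a POMDP **regular** if all transition and emission probabilities are positive, every $T^a$ is invertible, and any two states differ in some emission probability. For $|\mathcal O|\ge2$, regular POMDPs form an open set of full measure.

**Theorem 4.4 (Dichotomy).** *Consider a regular POMDP with preludes of uniformly random actions. Exactly one of the following holds, with constants $c,C,\gamma>0$ depending only on the POMDP.*

- ***Interior phase.*** *For all $L$ and $t\ge1$, $\ \Pr(\mathrm{cost}_0(H)>t)\le Ct^{-\gamma}$.*
- ***Boundary phase.*** *For all $L$, all targets and $0\le\epsilon\le1$, $\ \mathrm{cost}_\epsilon(h)\ge c\min\{\epsilon^{-\gamma},e^{\gamma L}\}$.*

*For every $S\ge3$, each phase contains a nonempty open set of one-action POMDPs on a suitable observation alphabet.*

### 4.3. Distinction from Neighborhood Acceptance

**Theorem 4.5 (Cost of neighborhoods).** *For every $S$-state POMDP, every prelude, $0<\epsilon\le1$ and $t\ge1$,*
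$$\Pr(\mathrm{ball}_\epsilon(H)>t)\le(5/\epsilon)^{S-1}/t.$$
*Conversely, for each $S\ge2$ and $\gamma>0$, some regular one-action POMDP in the interior phase has $\mathrm{ball}_\epsilon(h)\ge\epsilon^{-(S-1)+\gamma}$ for all sufficiently small $\epsilon>0$ and all targets of length $L\ge\ln(1/\epsilon)$.*

In this environment the neighborhood rule pays a high power of $1/\epsilon$ for a biased trial, although unbiased trials have bounded typical cost.

## 5. Related Work

**World-model extraction.** The closest work is Goyal and Yadav (2026a), whose episode count is the quantity we optimize. Cifuentes (2026), Nayebi (2026) and Goyal and Yadav (2026b) obtain other recovery guarantees under partial observability, the last without resets. Those results concern what an agent's choices reveal. Ours concern the cost of executing the trials, and they do not restrict extractors that only query first actions.

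**Resets and belief geometry.** Lovász and Winkler (1995) stop an observed chain at its exact stationary law. Even-Dar et al. (2005) use homing strategies as approximate resets. Hsu et al. (2007) relate planning to covering numbers of reachable beliefs, which also control the neighborhood rule. The limit set used below is the support of the measure introduced by Blackwell (1957).

**Borrowed tools.** The quantity $1/\mathrm{cost}_0$ is the zonoid depth of Koshevoy and Mosler (1997). The polytope exponent goes back to Dudley (1974), and we use the form due to Naszódi et al. (2020). The sensor in Theorem 4.1(3) is the standard splitting of a prior into posteriors (Kamenica and Gentzkow, 2011). Estimate (3) below is an elementary analogue of the regularity of stationary measures (Guivarc'h, 1990). Limit sets on convex boundaries are familiar in projective dynamics (Benoist, 2000).

## 6. Conclusion

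Balancing accepted beliefs improves the worst-case exponent of approximate resets to typical histories from $S-1$ to $(S-2)/2$, and no further improvement is possible. Two questions remain. For binary observations and $S\ge7$, we have only placed the exponent between $(S-5)/2$ and $(S-2)/2$. We also do not know whether the phase of a given regular POMDP is decidable.

## A. Appendix: Proof of the Theorems

Interiors and half-spaces are taken in the affine hull of $\Delta$. The law delivered by a rule or procedure is the expectation of the belief at which it stops.

**Lemma A.1.** *Suppose there is one action and every observation has conditional probability at most $p$ after every history. If a rule or procedure stops, with probability $q$, in an episode ending with a fixed word of length $j\ge1$, then its cost is at least $qp^{-j}$.*

*Proof.* For a rule, $q\,\mathbb E\chi(H)\le p^j$. For a procedure, condition on step $n$ being taken. The probability that steps $n,\dots,n+j-1$ are all taken and spell the word is at most $p^j$. Summing over $n$ gives $q\le p^j\,\mathbb E[\text{steps}]$. □

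### A.1. Proof of Theorem 4.1

**1. The obtainable beliefs.** Let
$$Z=\{t\,\mathbb E[\chi(H)b(H)]:\ 0\le\chi\le1,\ \mathbb E\chi(H)=1/t\}.$$
This is a nonempty compact convex subset of $\Delta$, and each of its points is delivered at cost $t$. Every open half-space $U$ disjoint from $Z$ satisfies
$$\Pr(b(H)\in U)<1/t. \tag{1}$$
Otherwise a multiple of the indicator of $\{b(H)\in U\}$ would deliver a point of $Z\cap U$.

The map $b\mapsto bT^aD^{a,o^\star}\mathbf 1$ sends $Z$ onto a closed interval. Applying (1) to the two sides of this interval proves part 2. For $S=2$, the set $Z$ is itself an interval, and part 1 follows in the same way.

**2. Polytope approximation.** Naszódi et al. (2020) prove the following. If a convex body $W\subset\mathbb R^d$ has centroid $0$ and $0<\eta<1/2$, there is a polytope $P$ with at most $e^{O(d)}\eta^{-(d-1)/2}$ vertices such that $(1-\eta)W\subset P\subset W$.

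Let $Z'$ be the closed $\epsilon/2$-neighborhood of $Z$ in total variation. It has dimension $d=S-1$ and diameter at most $2$. Place the origin at its Santaló point, so that its polar $W$ has centroid $0$. Take $\eta=\epsilon/8$. Polarity gives
$$Z'\subset P^\circ\subset(1-\epsilon/8)^{-1}Z'.$$
Every point of $P^\circ$ is therefore within $\epsilon/2+2\epsilon/7<\epsilon$ of $Z$. The complement of $P^\circ$ is a union of at most $C^S\epsilon^{-(S-2)/2}$ open half-spaces, each disjoint from $Z$. Now (1) proves part 1.

**3. The matching example.** Put $k=S-2$. Choose a maximal set $X\subset(0,1]^k$ with pairwise squared Euclidean distances at least $32\epsilon k$, and let $m=|X|$. Balls of radius $\sqrt{32\epsilon k}$ about its points cover the cube. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so $m\ge(600\epsilon)^{-k/2}>1$.

For $x\in X$ define the positive belief
$$b_x=\Big(\frac{x_1}{2k},\dots,\frac{x_k}{2k},\ \frac{\|x\|_2^2}{4k},\ \text{remaining mass}\Big),$$
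and let $\bar b$ be the average of these beliefs. Let $b_0$ and every row of $T$ equal $\bar b$. State $i$ emits $x\in X$ with probability $b_x(i)/(m\bar b(i))$. Observations are then independent and uniform, and the belief after observing $x$ is $b_x$.

Suppose the target ends in $y$. The vector
$$g=(-4y_1,\dots,-4y_k,4,0)^\top+(\|y\|_2^2/k)\mathbf 1$$
satisfies $b_xg=\|x-y\|_2^2/k$. Hence $b_yg=0$, while $b_xg\ge32\epsilon$ for $x\ne y$ and $\bar bg\ge16\epsilon$.

The entries of $g$ lie in an interval of length $8$, so a law within $\epsilon$ of $b_y$ has value at most $8\epsilon$. The reset must therefore stop just after observing $y$ with probability at least $1/2$. By Lemma A.1 it costs at least $m/2$. □

### A.2. Proof of Theorem 4.2

Implicit constants depend only on $S$. Put $k=S-2$, $d=S-1$, $m=N^k$ and $\zeta=c/N$, where $c=c(S)>0$ is sufficiently small. In particular, $100\zeta\le1/36$.

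**1. The environment.** The states are $0,\dots,d$ and the observations are $o\in\{1,\dots,N\}^k$. Define
$$u_{o,0}=0,\qquad u_{o,i}=\frac{o_i}{kN}\quad(1\le i\le k),\qquad u_{o,d}=-\sum_{i=1}^ku_{o,i}.$$
State $i$ emits $o$ with probability proportional to $e^{u_{o,i}}$. Write $G_o=mD^o$.

Let $\omega$ be the uniform belief and $f=(-1,1/d,\dots,1/d)^\top$, so $\omega f=0$. Define orthogonal projections
$$P_0=\mathbf 1\omega,\qquad P_2=ff^\top/\|f\|_2^2,\qquad P_1=I-P_0-P_2,$$
and set
$$T=P_0+\zeta P_1+\zeta^2P_2 .$$
For small $c$ this is a positive, invertible stochastic matrix. Let $b_0$ be the point mass at state $1$.

**2. Four strict inequalities.** Let $\Phi=\{\phi:\|\phi-f\|_\infty\le100\zeta\}$. For $\phi\in\Phi$ and an observation $o$, put
$$g=G_o^{-1}\phi,\qquad \sigma=f^\top g/\|f\|_2^2,\qquad R_o(\phi)=(\zeta^2/\sigma)\,T^{-1}g .$$
We claim that for all $\phi\in\Phi$, all beliefs $b,b^*$, and all $o'\ne o$:

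- **(H1)** the diagonal entries of $G_o$ lie in $(1/3,3)$;
- **(H2)** $\|R_o(\phi)-f\|_\infty<100\zeta$;
- **(H3)** $bTG_{o'}G_o^{-1}\phi-b^*T\phi>\zeta^2$;
- **(H4)** $\|Tf\|_\infty<2\zeta^2$ and $b_0G_o^{-1}\phi>\zeta^2$.

For fixed $i$, the numbers $u_{o,i}$ lie in an interval of length $1$. This gives (H1), and hence $\|g\|_\infty<4$. Since $\|f\|_1=2$ and $\|f\|_2\ge1$, the number $\sigma$ is within $1/6$ of $f^\top G_o^{-1}f/\|f\|_2^2\in(1/3,3)$. Thus (H1) also implies $1/6<\sigma<4$.

For (H2), we have $R_o(\phi)-f=(\zeta P_1g+\zeta^2P_0g)/\sigma$. Both $\|P_0g\|_\infty$ and $\|P_2g\|_\infty=\sigma$ are below $4$, so $\|P_1g\|_\infty<12$. The norm in (H2) is therefore at most $96\zeta$.

For (H3), put $v=u_{o'}-u_o$ and $r=\|v\|_\infty\in[1/(kN),1]$. The emission normalizers cancel, so
$$V:=G_{o'}G_o^{-1}-I=\mathrm{diag}(e^{v_i}-1).$$
We have $v_0=0$, $\sum_iv_i=0$, and $e^x\ge1+x+x^2/3$ on $[-1,1]$. Hence
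$$\omega Vf=\frac1{Sd}\sum_{i=1}^d(e^{v_i}-1)\ge\frac{r^2}{3S^2}.$$
The left side of (H3) equals $(b-b^*)T\phi+bTV\phi$. Use $Tf=\zeta^2f$, $\phi=f+O(\zeta)$, $V=O(r)$, and the fact that $bT$ and $b^*T$ are both $\omega+O(\zeta)$. The first term is $O(\zeta^2)$ and the second is $\omega Vf+O(\zeta r)$. Since $\zeta\le ckr$, (H3) holds for small $c$.

Finally, (H4) follows from $Tf=\zeta^2f$ and $b_0G_o^{-1}\phi\ge(1/d-100\zeta)/3$.

Keep $f,\zeta,\Phi$ fixed. The four conditions are strict inequalities between continuous functions on compact sets. They therefore persist under small perturbations of $T$, the emissions and $b_0$. Fix any POMDP in such a neighborhood, with $T$ invertible.

**3. A separating function for the target.** Let $h=o_1\dots o_L$. Define
$$\phi_1=f-(b_0Tf)\mathbf 1,\qquad g_t=G_{o_t}^{-1}\phi_t,\qquad\phi_{t+1}=R_{o_t}(\phi_t).$$
By (H4) and (H2), every $\phi_t$ lies in $\Phi$. Writing $\sigma_t$ for the corresponding value of $\sigma$, we have
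$$T\phi_{t+1}=\frac{\zeta^2}{\sigma_t}g_t,\qquad \tau(b,o)\,g_t=\frac{bTG_oG_{o_t}^{-1}\phi_t}{bTG_o\mathbf 1}. \tag{2}$$
The last denominator lies in $(1/3,3)$. Let $b_t^*=b(o_1\dots o_t)$. Starting from $b_0T\phi_1=0$, induction gives $b_{t-1}^*T\phi_t=0$ and $b_t^*g_t=0$.

Put $\lambda=\zeta^2/12$ and $\nu=18\zeta^2<1$. The following hold for every belief $b$.

- *Mismatch.* If $o\ne o_t$, then $\tau(b,o)g_t\ge\lambda$, by (H3) with $b^*=b_{t-1}^*$.
- *Fresh episode.* We have $b_0g_t\ge\lambda$, by (H4).
- *Match, $t\ge2$.* By (2), $\tau(b,o_t)g_t$ equals $bg_{t-1}$ times a factor in $[\lambda,\nu]$.
- *Match, $t=1$.* Since $bT\phi_1=(b-b_0)Tf\ge-4\zeta^2$, we have $\tau(b,o_1)g_1\ge-\nu$.

Consider an episode $h'$ of any length, and let $i$ be the length of its longest common suffix with $h$. If $i<L$, that suffix is preceded by a mismatch or by the start of the episode, so $b(h')g_L\ge\lambda^{i+1}$. If $i=L$, then $b(h')g_L\ge-\nu^L$.

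**4. The cost.** Let $q$ be the probability of stopping in an episode with $i\ge j$. Since $b(h)g_L=0$ and $\|g_L\|_\infty<4$, accuracy $\epsilon$ forces
$$8\epsilon\ge(1-q)\lambda^j-q\nu^j\ge\lambda^j-2q\nu^j .$$
Take $B=\max\{2592,192/c^2\}$. If $\epsilon\le(BN^2)^{-j}$, then $\epsilon\le\lambda^j/16$, and so $q\ge216^{-j}/4$. Lemma A.1 with $p=3/m$ gives cost at least $\frac14(m/648)^j\ge(m/B)^j$.

For the exponent, take $j=\lfloor\ln(1/\epsilon)/\ln(BN^2)\rfloor$ and note that
$$\frac{\ln(N^{S-2}/B)}{\ln(BN^2)}\longrightarrow\frac{S-2}2\qquad(N\to\infty).$$

**5. Predictions.** The three functions $1$ and $e^{\pm x/(kN)}$ are linearly independent on $\{1,\dots,N\}$ for $N\ge3$. The rows of the unperturbed emission matrix $E$ are multiples of distinct tensor products of these functions. Thus $TE$ has rank $S$, and this persists in a smaller neighborhood.

Accuracy $\epsilon$ for the next-observation law $bTE$ then implies accuracy $C'\epsilon$ for $b$, with $C'$ depending only on the POMDP. The exponent is unchanged. □

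### A.3. Proof of Theorem 4.3

**1. The environment.** Put $k=S-5$, $\vartheta=(3/4)^{1/k}$, $\beta=4^{-1/k}$ and $\eta=\frac45(1-\vartheta)$. The states are $c_1,\dots,c_k,y_0,y_1,y_2,z$ and the initial state $*$. State $y_0$ emits $0$, states $y_1,y_2$ emit $1$, and all others emit a fair bit.

From every state, move to $y_0,y_1,y_2$ with probabilities $5\eta/8,\ \eta/2,\ \eta/8$, respectively. With the remaining probability $\vartheta$, move as follows:

- $y_1\to c_2$, and $c_i\to c_{i+1}$ for $i<k$;
- $c_k\to c_1,y_0,y_2$ with probabilities $2/3,1/6,1/6$;
- $y_2$ and $z$ go to $z$ with probability $\beta/\vartheta$, and otherwise to $*$;
- $y_0$ and $*$ go to $*$.

This chain is irreducible.

**2. The beliefs.** After every transition, the mass of $y_0$ equals the combined mass of $y_1,y_2$. Hence the observations $o_t$ are independent fair bits. Conditioning on $o_t$ multiplies the masses of $y_1,y_2$ by $2o_t$ and leaves the masses of the fair-emitting states unchanged.

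Set $x_t=0$ for $t\le0$, and define
$$x_t=o_t+\tfrac12x_{t-k},\qquad Q_t=\sum_{i=0}^{k-1}\beta^ix_{t-i}^2 .$$
Then $Q_t=\beta Q_{t-1}+o_t(1+x_{t-k})$. We claim that the belief at time $t$ satisfies
$$b(c_1)+b(y_1)=\eta x_t,\qquad b(c_i)=\eta\vartheta^{i-1}x_{t-i+1}\ \ (i\ge2),\qquad b(z)+b(y_2)=\tfrac\eta4Q_t.$$
Indeed, the claim at time $t-1$ gives
$$b(c_1)=\tfrac\eta2x_{t-k},\quad b(y_1)=\eta o_t,\quad b(z)=\tfrac{\eta\beta}4Q_{t-1},\quad b(y_2)=\tfrac\eta4o_t(1+x_{t-k}),$$
and the masses of the other $c_i$ shift with factor $\vartheta$.

**3. The cost.** Let $x_t^*$ be the values along the target. By the claim, there is a vector $g$ with $\|g\|_\infty=O_S(1)$ such that
$$b(H)g=\sum_{i=0}^{k-1}\beta^i(x_{L-i}-x^*_{L-i})^2 .$$
A rule of accuracy $\epsilon$ gives this quantity mean $O_S(\epsilon)$ among accepted episodes. By Markov's inequality, at least half the accepted mass has all $k$ differences of size $O_S(\sqrt\epsilon)$.

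Under the prelude, these $k$ coordinates are independent. Each is uniform on an equally spaced grid filling $[0,2)$, with at least $2^{\lfloor L/k\rfloor}\ge1/(2\epsilon)$ points. Hence $\mathbb E\chi(H)=O_S(\epsilon^{k/2})$. □

### A.4. Proof of Theorem 4.4

For a symbol $x=(a,o)$, put $M_x=T^aD^{a,o}/|\mathcal A|$, and let $\kappa>0$ be the smallest entry of these matrices. Write $M_w$ for the product along a word $w$. Set $P=\sum_xM_x$ and $F_w(b)=bM_w/(bM_w\mathbf 1)$. Thus $\rho(w)=b_0M_w\mathbf 1$.

**1. The limit set.** Conditioned on $w$, the hidden path is a Markov chain whose transitions have the form $(M_x)_{ij}r_j/\sum_l(M_x)_{il}r_l$ with $r>0$. This is at least $\kappa r_j/\sum_lr_l$, independently of $i$. Coupling gives
$$\mathrm{diam}_{\mathrm{TV}}F_w(\Delta)\le(1-\kappa)^{|w|}.$$

Let $\Lambda=\bigcap_n\bigcup_{|w|=n}F_w(\Delta)$ and $\mathcal C=\mathrm{conv}\,\Lambda$. The intersection is decreasing, so both sets are nonempty and compact. Every $F_w$ maps each of them into itself. In particular, every $F_w(\Delta)$ meets $\Lambda$.

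The linear span $V$ of $\Lambda$ is invariant under every $M_x$, and hence under every $T^a$. Invertibility gives $VT^a=V$, so $V$ is also invariant under every $D^{a,o}$. These matrices separate the states, so together with $I$ they generate all diagonal matrices. As $V$ contains a positive vector, $V=\mathbb R^S$. Thus $\mathcal C$ has nonempty interior.

**2. If $\Lambda$ meets the interior of $\mathcal C$, the interior phase holds.** Choose $\lambda_*\in\Lambda$ and finitely many $\lambda_i\in\Lambda$ whose convex hull contains a ball of radius $2s>0$ about $\lambda_*$. Choose $\ell\ge1$ with $(1-\kappa)^\ell\le s$. Take words $w_*,w_i$ of length $\ell$ with $\lambda_*\in F_{w_*}(\Delta)$ and $\lambda_i\in F_{w_i}(\Delta)$.

If each $\lambda_i$ is moved by at most $s$, their hull still contains the ball of radius $s$ about $\lambda_*$, as one sees from support functions. Therefore
$$F_{w_*}(\Delta)\subset\mathrm{conv}\{F_{w_i}(b)\}_i\qquad\text{for every belief }b.$$
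Discard repetitions among the $w_i$.

Suppose the target is $h=uw_*v$. Put $\bar b=b_0P^{|u|}$ and write $b(uw_*)=\sum_ip_iF_{w_i}(\bar b)$ as a convex combination. Accept an episode ending in $w_iv$ with probability $\kappa^\ell p_i/(\bar bM_{w_i}\mathbf 1)\le1$, and reject all others. Then
$$\mathbb E[\chi(H)b(H)]=\kappa^\ell\,b(uw_*)M_v .$$
This vector normalizes to $b(h)$ and has mass at least $\kappa^{\ell+|v|}$.

Each of the last $n$ blocks of length $\ell$ equals $w_*$ with conditional probability at least $\kappa^\ell$, given the past. For $L\ge n\ell$ it follows that
$$\Pr(\mathrm{cost}_0(H)>\kappa^{-n\ell})\le(1-\kappa^\ell)^n.$$
For $L<n\ell$ the left side is zero, since $\rho(h)\ge\kappa^L$. This proves the polynomial tail.

**3. Thin slabs have small probability.** Since $\Lambda$ spans $\mathbb R^S$, there is $s\in(0,1)$ such that every vector $g$ has $|\lambda g|\ge2s\|g\|_\infty$ for some $\lambda\in\Lambda$. Choose $\ell$ with $2(1-\kappa)^\ell\le s$. For each $g$ there is then a word $w(g)$ of length $\ell$ with
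$$|F_{w(g)}(b)\,g|\ge s\|g\|_\infty\qquad\text{for all beliefs }b.$$
By invertibility, choose $\mu\in(0,1)$ with $\|M_xg\|_\infty\ge\mu\|g\|_\infty$ for all $x,g$.

Fix $g$ with $\|g\|_\infty=1$ and read $H$ backward in blocks of length $\ell$. Suppose the suffix read so far is $v$. If the preceding block is $w=w(M_vg)$, then $|b(H)g|\ge s\mu^{|v|}$. Given $v$, this happens with probability
$$\frac{\bar bM_wM_v\mathbf 1}{\bar bP^\ell M_v\mathbf 1}\ge\kappa^\ell,\qquad \bar b=b_0P^{L-|v|-\ell},$$
because $M_w\ge\kappa^\ell P^\ell$ entrywise. Hence
$$\Pr\big(|b(H)g|<s\mu^{n\ell}\big)\le(1-\kappa^\ell)^n\qquad(n\ell\le L). \tag{3}$$

**4. If $\Lambda\subset\partial\mathcal C$, the boundary phase holds.** Put $r=\max\{\epsilon,(1-\kappa)^L,\mu^L\}$. Every length-$L$ belief is within $r$ of $\Lambda$. Choose $\lambda\in\Lambda$ within $r$ of $b(h)$, and a supporting vector $g$ with $\|g\|_\infty=1$, $\lambda g=0$ and $yg\ge0$ for all $y\in\mathcal C$.

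Then $b(H)g\ge-2r$ always, while a rule of accuracy $\epsilon$ has $b_\chi g\le4r$. Markov's inequality, applied to $b(H)g+2r$ among accepted episodes, gives
$$\mathbb E\chi(H)\le2\Pr(|b(H)g|\le10r).$$
If $10r<s$, apply (3) with the largest $n$ such that $s\mu^{n\ell}>10r$. This is allowed because $r\ge\mu^L$. We obtain $\mathbb E\chi(H)\le Cr^\gamma$ for some $C,\gamma>0$. The same bound holds for $10r\ge s$ after enlarging $C$. Decreasing $\gamma$ gives the stated inequality.

The two phases are incompatible as $L\to\infty$, so exactly one holds.

**5. Both phases contain open sets.** The example in Section A.2 is regular. For $N^{S-2}>B$, it and its neighbors have exponentially growing $\mathrm{cost}_0$, so they lie in the boundary phase.

For the other phase, we show that the boundary phase forces each $M_x$ to have a positive eigenvalue besides its Perron root. The normalized left Perron vector $\lambda$ of $M_x$ is fixed by $F_x$, so $\lambda\in\Lambda\subset\partial\mathcal C$. The nonzero cone
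$$\{g:\lambda g=0,\ yg\ge0\text{ for all }y\in\mathcal C\}$$
is mapped into itself by the invertible matrix $M_x$. For an interior point $y^\circ$ of $\mathcal C$, the section $y^\circ g=1$ is a compact convex base of this cone. Brouwer's theorem gives an eigenvector in the cone with positive eigenvalue. Since $\lambda g=0$, it is not the Perron eigenvector.

Now take one action, any positive emissions that separate the states, and
$$T=(1+\zeta)\mathbf 1\omega-\zeta I, \tag{4}$$
where $\omega$ is uniform and $0<\zeta<1/S$. This POMDP is regular. The matrix $TD^o$ is similar to $(D^o)^{1/2}T(D^o)^{1/2}$, which has $S-1$ negative eigenvalues by Sylvester's law of inertia. These eigenvalues keep negative real part under small perturbations. Hence a neighborhood of this POMDP lies in the interior phase. □

### A.5. Proof of Theorem 4.5

By the standard volume bound, $\Delta$ can be partitioned into at most $(5/\epsilon)^{S-1}$ cells of diameter at most $\epsilon$. If $\mathrm{ball}_\epsilon(h)>t$, the cell containing $b(h)$ has probability less than $1/t$. Summing over the cells proves the upper bound.

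For the lower bound, take states $0,\dots,S-1$ and observations $o\in\{1,\dots,N\}^{S-1}$. State $0$ emits uniformly, and state $i\ge1$ emits with probability proportional to $e^{o_i/N}$. All emission probabilities are within a factor $3$ of $N^{-(S-1)}$. Use the transition matrix (4) with $\zeta=c/N$ and $c=c(S)$ small. By Section A.4, this POMDP is regular and in the interior phase.

There is $c'=c'(S)\in(0,1)$ with the following two properties.

- *Different observations give beliefs at least $c'/N$ apart.* The log-odds of state $i$ against state $0$ under $\tau(b,o)$ equal $o_i/N+O_S(\zeta)$, plus a constant independent of $b$ and $o$. Thus some log-odds differ by at least $1/(2N)$. The posterior entries are bounded below in terms of $S$, so the log-odds are Lipschitz.
- *A common observation preserves at least a fraction $c'/N$ of the distance between two beliefs.* The transition multiplies their difference by $-\zeta$. The Bayes reweighting is inverted by another reweighting with bounded ratios, which is Lipschitz.

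Two length-$L$ histories that differ among their last $j$ symbols therefore have beliefs at least $(c'/N)^j$ apart. For $j\le L$ and $\epsilon<(c'/N)^j$, this gives
$$\mathrm{ball}_\epsilon(h)\ge(N^{S-1}/3)^j .$$
Take the largest $j$ with $\epsilon<(c'/N)^j$, which is at most $\ln(1/\epsilon)$ for $N\ge3$. The resulting exponent $\ln(N^{S-1}/3)/\ln(N/c')$ tends to $S-1$ as $N\to\infty$. □
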